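# State Features for Large-Scale Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual approximate linear program of Abbasi-Yadkori, Bartlett and Malek controls a large Markov decision process (MDP) with features of state-action pairs, and reads its policy from the action coordinates. We ask what can be done when the features describe only the states that a good policy visits. With $A$ actions and mixing time $\tau\ge A$, we show that constant accuracy takes $\exp(\widetilde\Theta(\sqrt{A\tau}))$ queries, whatever the number of states. The upper bound needs no policy class or value features, and improves on the $\exp(\widetilde O(\tau))$ cost of lookahead. It measures violations of stationarity by electrical energy and minimizes them with random walks. The lower bound holds even when the optimal state distribution is known to be uniform. Without backward access to the transitions, $A^{\Omega(\tau)}$ queries are needed.

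## 1 Introduction

We study average loss MDPs whose state spaces are too large to enumerate. Approximate linear programming (ALP) handles such problems by confining either the value function or the stationary distribution to the span of a few features.

The two choices ask different things of the features. Value features are functions of the state alone, because one step of lookahead turns a value function into a policy. The distribution features of Abbasi-Yadkori, Bartlett and Malek (2014) are functions of the state and the action. Their designer must therefore anticipate what a good policy does as well as where it goes.

Does the dual have a counterpart of the greedy policy, which turns a state distribution into actions? The Metropolis rule is one when every move can be refused and reversed. We construct one for general dynamics and determine its cost.

### 1.1 Notation

There are $X$ states and $A\ge2$ actions. The kernel $P$ is an $XA\times X$ matrix with entries $P(y|x,a)$, and the loss is $\ell\in[0,1]^{XA}$. Policies are stationary and may randomize. We write $P^\pi$ for the kernel of policy $\pi$, $v_\pi$ for its stationary state distribution, and $\lambda_\pi$ for its average loss. Let
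$$(Mg)(x,a)=g(x)-\sum_yP(y|x,a)g(y),\qquad (v\circ\pi)(x,a)=v(x)\pi(a|x).$$
We use $[v]_+=\max(v,0)$ and $[v]_-=\min(v,0)$. An unmarked norm is Euclidean.

### 1.2 The Dual Linear Program and Its Approximations

The optimal average loss is the value of
$$\min_\mu\ \ell^\top\mu\quad\text{s.t.}\quad \mu\ge0,\ \ \mathbf 1^\top\mu=1,\ \ M^\top\mu=0 .$$
The dual ALP substitutes $\mu=\Phi\theta$ and acts with probabilities proportional to $[\Phi\theta]_+(x,a)$.

We instead take an $X\times d$ matrix $\Psi$ of *state features* and impose only
$$\sum_a\mu(x,a)=(\Psi\theta)(x)\quad\text{for all }x.$$
Here $\theta$ ranges over $\Theta=\{\theta:\mathbf 1^\top\Psi\theta=1,\ \|\theta\|\le S\}$, which we assume is nonempty. This program still has of order $XA$ variables, and $\theta$ no longer specifies a policy.

### 1.3 Problem Definition

As in the dual ALP, we assume a distribution $q>0$ with $\|\Psi_{x,:}\|\le Cq(x)$ for all $x$. In particular, $|\Psi\theta|\le SCq$ on $\Theta$. Define
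$$\omega(x,a,y)=\frac{q(x)P(y|x,a)}{A},\qquad q'(y)=\sum_{x,a}\omega(x,a,y).$$
A *query* does one of the following:

- **Entry:** read $\ell(x,a)$, $P(y|x,a)$, $q(x)$, $\Psi_{x,:}$ or $\mathbf 1^\top\Psi$.
- **Forward:** draw $x\sim q$, or draw $y\sim P(\cdot|x,a)$.
- **Backward:** read $q'(y)$, or draw $(x,a)$ with probability $\omega(x,a,y)/q'(y)$.

Reading $q'$ corresponds to the access to $P^\top\Phi$ assumed in the dual ALP. The two transition samplers are additional. Both are available when successors and predecessors can be listed, as in queueing networks.

**Definition 1 (Dual ALP with State Features).** A *planner* consists of a preprocessing stage and a randomized decision rule. The rule receives the preprocessing output and a state, makes queries, and returns an action. It keeps no memory between decisions, so it defines a policy $\widehat\pi$. The planner has *cost* $Q$ if preprocessing and each decision use at most $Q$ queries. It has *accuracy* $\epsilon$ if
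$$\mathbb E\,\lambda_{\widehat\pi}\le\lambda_\pi+\epsilon\quad\text{for every policy $\pi$ with }v_\pi\in\Psi\Theta .$$

### 1.4 Our Contributions

We give a planner with accuracy $\epsilon$ and cost $\exp(\widetilde O(\sqrt{A\tau}/\epsilon))$, where $\widetilde O$ hides logarithms of $A,\tau,S,C$ and $1/\epsilon$ (Theorem 1). At constant accuracy, the exponent is optimal up to these logarithms (Theorem 7). For $A\le\tau$, the resulting picture is as follows.

| Features | Backward queries | Cost at constant accuracy |
|---|---|---|
| state-action | yes | polynomial (Abbasi-Yadkori et al., 2014) |
| state | yes | $\exp(\widetilde\Theta(\sqrt{A\tau}))$ (Theorems 1 and 7) |
| state | no | $\exp(\widetilde\Theta(\tau))$ (Theorem 7 and lookahead) |
| none | either | $\exp(\widetilde\Theta(\tau))$ (Kearns et al., 2002) |

The same method realizes any achievable state distribution to within $\epsilon$ in total variation. It is thus a substitute for the Metropolis rule under irreversible dynamics.

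## 2 Related Work

Abbasi-Yadkori et al. (2014, 2019) penalize the $\ell_1$ violation of stationarity and apply stochastic subgradient descent to $\theta$. Our outer loop follows theirs. Their policy formula has no analogue for state features.

Kearns, Mansour and Ng (2002) plan without features at a cost exponential in the horizon. Discounting with horizon $O(\tau/\epsilon)$ gives $\exp(\widetilde O(\tau))$ at constant accuracy, which is the best earlier bound we know for Definition 1. Their hard instance, a tree with one good leaf, stays hard when all transitions are known.

Kakade and Langford (2002) and Bagnell et al. (2003) use a given state distribution to guide a search over a policy class. Krishnamurthy, Li and Sekhari (2025) study the limits of this approach. Li (2026) obtains an $\exp(\Theta(\sqrt{\text{horizon}}))$ sample complexity for it, assuming a realizable policy class and pushforward concentrability. Huang, Chen and Jiang (2023) use state density features together with a policy class and a low-rank kernel. We assume none of these structures.

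Several of our tools come from elsewhere:

- Lemma 2 adapts the total variance argument of Azar, Munos and Kappen (2013).
- Electrical flows were combined with a logarithmic barrier by Daitch and Spielman (2008), and with acceleration by Lee, Rao and Srivastava (2013). Their iteration bounds grow with the graph.
- Solving Laplacian systems by random walks is classical; see Andoni, Krauthgamer and Pogrow (2019). The recursive simulation of an iterative method is due to Parnas and Ron (2007).
- The hidden levels and decoy edges of Section 4 follow an idea in the matching lower bound of Behnezhad, Roghani and Rubinstein (2023).

## 3 A Reduction to Electrical Networks

Fix $v$ with $0\le v\le SCq$ and mass $w=\|v\|_1\ge1$. We construct a policy $\pi_v$ from $v$, and later take $v=[\Psi\theta]_+$.

For an array $z=(z(a|x))$, let
$$l(z)=\ell^\top(v\circ z),\qquad r_z=M^\top(v\circ z).$$
Put $m=(q+q')/2$. For a policy $\pi$, define a symmetric positive definite matrix $L_\pi$ by
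$$g^\top L_\pi g=\sum_{x,a,y}v(x)\pi(a|x)P(y|x,a)\big(g(x)-g(y)\big)^2+\frac1\tau\sum_xm(x)g(x)^2 .$$
We measure the violation of stationarity by the energy
$$\varphi(\pi)=r_\pi^\top L_\pi^{-1}r_\pi=\sup_g\big(2r_\pi^\top g-g^\top L_\pi g\big).$$
It is a supremum of affine functions of $\pi$, and hence convex.

An $\ell_1$ violation must be of order $\epsilon/\tau$ to guarantee error $\epsilon$. We will see that $\sqrt\varphi$ need only be of order $\epsilon/\sqrt\tau$. This is the source of the square root.

The difficulty is that $L_\pi$ changes with $\pi$. We therefore work in phases. Within a phase the matrix is frozen and no action probability falls by more than half. A barrier keeps useful actions from being discarded. Set
$$\eta=\frac\epsilon8,\quad H=\frac{4\tau}\eta,\quad J=\Big\lceil\log_2\frac{2H}\eta\Big\rceil,\quad \alpha=\frac\eta{2A},\quad\gamma=\frac\alpha{5H}.$$
Given the current policy $\pi_k$, write $L_k=L_{\pi_k}$ and
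$$\langle z,z'\rangle_k=\sum_{x,a}v(x)\frac{z(a|x)z'(a|x)}{\pi_k(a|x)} .$$
States with $v(x)=0$ keep the uniform policy and carry no variables. Phase $k$ minimizes $F_k=f_k+\beta$ over the set $\Pi_k$ of policies $\pi\ge\pi_k/2$, where
$$f_k(\pi)=l(\pi)+2H\,r_\pi^\top L_k^{-1}r_\pi+\frac\alpha2\|\pi\|_k^2,\qquad
\beta(\pi)=\frac\eta A\sum_{x,a}v(x)\log\frac1{\pi(a|x)} .$$

> **Input:** vector $v$, number of steps $R$, precision $\zeta$.
>
> Let $\pi_0$ be uniform. For $k=0,\dots,J-1$:
>
> 1. Set $p_0=z_0=\pi_k$.
> 2. For $i=1,\dots,R$:
>    - Let $u$ estimate $ML_k^{-1}r_{z_{i-1}}$, with mean squared error at most $\zeta^2$ in each entry (Lemma 3).
>    - Set $\widehat\nabla=\pi_k\cdot(\ell+4Hu)+\alpha z_{i-1}$, with the product taken entrywise.
>    - Set $p_i=\operatorname{argmin}_{\pi\in\Pi_k}\ \langle\widehat\nabla,\pi\rangle_k+\frac{5H}2\|\pi-z_{i-1}\|_k^2+\beta(\pi)$.
>    - Set $z_i=p_i+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}(p_i-p_{i-1})$.
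> 3. Set $\pi_{k+1}=p_R$.
>
> **Output:** the policy $\pi_v=\mathbb E\,\pi_J$.

*Figure 1: The policy associated with a state distribution.*

Figure 1 defines a computation over all states. A decision carries out only the part needed to sample one action.

### 3.1 Analysis

We first state our assumption and the main theorem. Lemma 2 then relates energy to loss, Lemma 3 estimates potentials, and Lemma 5 analyzes Figure 1. The proof of the theorem comes last.

**Assumption A1 (Fast Mixing).** There is a known $\tau\ge1$ such that $\|(\nu-\nu')^\top P^\pi\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$ for all policies $\pi$ and all state distributions $\nu,\nu'$.

**Theorem 1.** *Under Assumption A1, for every $\epsilon\in(0,1)$ there is a planner of cost*
$$\Big(\frac{ASC\tau}\epsilon\Big)^{O\left(\frac{\sqrt{A\tau}}{\epsilon}\log^2\frac{A\tau}{\epsilon}\right)}\tag{1}$$
*such that, for every policy $\pi$ and every $\theta\in\Theta$,*
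$$\mathbb E\,\lambda_{\widehat\pi}\le\lambda_\pi+\epsilon+O\Big(\frac{ASC\tau^2}\epsilon\Big)\|\Psi\theta-v_\pi\|_1 .$$
*Its preprocessing output is a single vector in $\Theta$.*

Besides queries, the planner uses only arithmetic and the solution of small convex problems, in $A$ or $d$ variables.

**Lemma 2.** *For every policy $\pi$ and every loss with values in $[0,1]$,*
$$|w\lambda_\pi-l(\pi)|\le\eta w+H\varphi(\pi).$$

*Proof.* Let $\ell_\pi(x)=\sum_a\pi(a|x)\ell(x,a)$. The series $h=\sum_{t\ge0}(P^\pi)^t(\ell_\pi-\lambda_\pi)$ solves $h-P^\pi h=\ell_\pi-\lambda_\pi$. Its span is at most $\sum_te^{-t/\tau}\le2\tau$, so after adding a constant we have $|h|\le\tau$. Moreover, $r_\pi^\top h=l(\pi)-w\lambda_\pi$.

Write $E=h^\top L_\pi h$ and $\varphi=\varphi(\pi)$. The entrywise square of $h$ satisfies $(h^2)^\top L_\pi h^2\le4\tau^2E$. Summing the identity
$$(h(x)-h(y))^2=2h(x)\big(h(x)-h(y)\big)-\big(h(x)^2-h(y)^2\big)$$
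and applying Cauchy–Schwarz gives
$$E\le2\sum_xv(x)h(x)\big(\ell_\pi(x)-\lambda_\pi\big)-r_\pi^\top h^2+\tau\le3w\tau+2\tau\sqrt{\varphi E}.$$
Hence $E\le6w\tau+4\tau^2\varphi$. It follows that
$$|r_\pi^\top h|\le\sqrt{\varphi E}\le\sqrt{6w\tau\varphi}+2\tau\varphi\le\eta w+\frac{4\tau}\eta\varphi.\qquad\square$$

**Lemma 3.** *Let $\Lambda=ASC$, let $\pi$ be a policy, and let $\|z\|_\infty\le2$. Then $g=L_\pi^{-1}r_z$ satisfies $\|g\|_\infty\le2\Lambda\tau\|z\|_\infty$. For $\zeta\in(0,1)$, any entry of $Mg$ has an estimate of magnitude $O(\Lambda\tau)$ with mean squared error at most $\zeta^2$. The estimate uses $\operatorname{poly}(\Lambda\tau/\zeta)$ queries and evaluations of $\pi$ and $z$.*

*Proof.* Regard each triple $e=(x,a,y)$ as an edge from $x$ to $y$, and let
$$\varrho_z(e)=\frac{A\,v(x)z(a|x)}{q(x)}.$$
Then $|\varrho_z|\le\Lambda\|z\|_\infty$ and $0\le\varrho_\pi\le\Lambda$.

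At a state $s$, draw a signed edge as follows. With probability $q(s)/(2m(s))$, draw a uniform action and a successor, and use the sign $+$. Otherwise, draw a predecessor by a backward query, and use the sign $-$. Each signed edge at $s$ has probability $\omega(e)/(2m(s))$, so
$$r_z(s)=2m(s)\,\mathbb E[\pm\varrho_z(e)].$$

Let $W$ be the kernel of the walk that draws such an edge and crosses it with probability $\varrho_\pi(e)/\Lambda$. Then
$$L_\pi=\operatorname{diag}(m)\big(2\Lambda(I-W)+I/\tau\big).$$
With $\kappa=1/(2\Lambda\tau+1)$, this gives
$$g=\tau\sum_{t\ge0}\kappa(1-\kappa)^tW^t(r_z/m).$$
So $g(s)$ is the mean of $\pm2\tau\varrho_z(e)$, where $e$ is drawn at the end of a walk from $s$ of geometric length. This proves the bound on $g$.

One walk from $x$ and one from a sampled successor give an unbiased estimate of $(Mg)(x,a)$. Truncate the walks after $O(\Lambda\tau\log(\Lambda\tau/\zeta))$ steps, and average $O((\Lambda\tau/\zeta)^2)$ independent copies. $\square$

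Errors must not grow exponentially with the number of steps, since the precision then required would cancel our gain. The following result rules this out.

**Theorem 4** (Schmidt, Le Roux and Bach, 2011, Proposition 4, with exact proximal steps). *On a Euclidean space, let $f$ be $\alpha$-strongly convex with $L$-Lipschitz gradient, let $\beta$ be proper, closed and convex, and let $F=f+\beta$. Run the proximal gradient method from $p_0$ with step $1/L$ and momentum $(1-\sqrt\gamma)/(1+\sqrt\gamma)$, where $\gamma=\alpha/L$. If the gradient at step $i$ has error $e_i$, then*
$$\sqrt{F(p_R)-\min F}\le(1-\sqrt\gamma)^{R/2}\sqrt{2(F(p_0)-\min F)}+\sqrt{\frac2\alpha}\sum_{i=1}^R(1-\sqrt\gamma)^{(R-i)/2}\|e_i\|.$$

The next lemma applies whether or not $v$ is achievable. It bounds the loss of $\pi_v$ by the average Bellman residual of a computable function.

**Lemma 5.** *For suitable $R$ and $\zeta$, there is a function $g_v$ such that $b_v(x)=\min_a(\ell+Mg_v)(x,a)$ satisfies*
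$$w\lambda_{\pi_v}\le v^\top b_v+6\eta w,\qquad\|b_v\|_\infty\le U:=1+16H\Lambda\tau.$$
*With at most (1) queries, one can sample from $\pi_v(\cdot|x)$, or estimate $b_v(x)$ with mean absolute error at most $\eta/(2SC)$.*

*Proof.* Let $\Gamma=2^JA$, so that $H\le\Gamma=O(A\tau/\epsilon^2)$. Every policy in $\Pi_k$, for $k<J$, has all entries at least $1/\Gamma$.

*Step 1: each phase is solved accurately.* By Cauchy–Schwarz and Jensen's inequality,
$$(r_z^\top g)^2\le\|z\|_k^2\sum_{x,a}v(x)\pi_k(a|x)(Mg)(x,a)^2\le\|z\|_k^2\;g^\top L_kg.$$
Therefore
$$r_z^\top L_k^{-1}r_z\le\|z\|_k^2,\qquad\text{and in particular}\quad\varphi(\pi_k)\le w.\tag{2}$$
Thus, in the norm $\|\cdot\|_k$, the function $f_k$ is $\alpha$-strongly convex and has a $5H$-Lipschitz gradient. The inner loop of Figure 1 is the method of Theorem 4, with the indicator of $\Pi_k$ added to $\beta$.

The gradient errors satisfy $\mathbb E\|e_i\|_k\le4H\zeta\sqrt w$. Also, $F_k\ge0$ and $F_k(\pi_k)\le5\Gamma w$. Let $\pi^+$ be the exact minimizer. By strong convexity, conditionally on $\pi_k$,
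$$\mathbb E\|\pi_{k+1}-\pi^+\|_k\le e^{-R\sqrt\gamma/2}\sqrt{\frac{20\Gamma w}\alpha}+\frac{8RH\zeta\sqrt w}\alpha\le\frac{\eta\sqrt w}{8\Gamma^2}.\tag{3}$$
Since $\gamma=\eta^2/(40A\tau)$, the last inequality holds for some $R=O(\sqrt{A\tau}\,\epsilon^{-1}\log\Gamma)$ and $\zeta=\Gamma^{-O(1)}$.

*Step 2: a potential contracts.* Fix any policy $\sigma$, and define
$$Z(\pi)=\frac1A\sum_{x,a}v(x)\frac{\sigma(a|x)}{\pi(a|x)},\qquad Y_k=l(\pi_k)+H\varphi(\pi_k)+\frac\eta2Z(\pi_k).$$
The policy $\bar\sigma=(\pi_k+\sigma)/2$ lies in $\Pi_k$. So the derivative of $F_k$ at $\pi^+$ in the direction $\bar\sigma-\pi^+$ is nonnegative. Write $r_+=r_{\pi^+}$ and $\psi=r_+^\top L_k^{-1}r_+$. The derivative has four parts.

- The loss contributes $\frac12l(\pi_k)+\frac12l(\sigma)-l(\pi^+)$.
- Since $2r_+^\top L_k^{-1}r_{\pi_k}\le2\psi+\frac12\varphi(\pi_k)$, the energy contributes
$$2Hr_+^\top L_k^{-1}(r_{\pi_k}+r_\sigma)-4H\psi\le\tfrac H2\varphi(\pi_k)-2H\psi+2Hr_\sigma^\top L_k^{-1}r_+ .$$
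- Since $\bar\sigma-\pi^+\le\sigma/2$ and $0\le\pi^+\le1$, the quadratic term contributes $\alpha\langle\pi^+,\bar\sigma-\pi^+\rangle_k\le\frac\eta4Z(\pi_k)$.
- Since $\bar\sigma\ge\sigma/2$, the barrier contributes at most $\eta w-\frac\eta2Z(\pi^+)$.

Adding these, we get
$$G(\pi^+)\le\tfrac12Y_k+\tfrac12l(\sigma)+\eta w,$$
where
$$G(\pi)=l(\pi)+2Hr_\pi^\top L_k^{-1}r_\pi+\tfrac\eta2Z(\pi)-2Hr_\sigma^\top L_k^{-1}r_\pi .$$

We now pass from $\pi^+$ to $\pi_{k+1}$. Every policy has $\|\pi\|_k\le\sqrt{\Gamma w}$, and every array has $\|v\circ z\|_1\le\sqrt w\|z\|_k$. Together with (2), this shows that $G$ is Lipschitz on $\Pi_k$ with constant
$$(1+6H\sqrt\Gamma+\Gamma^2)\sqrt w\le8\Gamma^2\sqrt w.$$
By (3), replacing $\pi^+$ with $\pi_{k+1}$ raises $G$ by at most $\eta w$ in expectation.

Because $\pi_{k+1}\ge\pi_k/2$, we have $L_{k+1}\succeq L_k/2$. Hence $\varphi(\pi_{k+1})\le2r_{\pi_{k+1}}^\top L_k^{-1}r_{\pi_{k+1}}$. With $g_k=L_k^{-1}r_{\pi_{k+1}}$, we conclude that
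$$\mathbb EY_{k+1}\le\tfrac12\mathbb EY_k+\tfrac12\big(l(\sigma)+4Hr_\sigma^\top\mathbb Eg_k\big)+2\eta w.$$

*Step 3: the loss bound.* Define
$$g_v=4H\sum_{k<J}2^{k-J}\,\mathbb Eg_k,$$
which does not depend on $\sigma$. We have $Y_0\le2Hw$, so $2^{-J}Y_0\le\eta w$. Unrolling the recursion and using the convexity of $\varphi$ gives
$$l(\pi_v)+H\varphi(\pi_v)\le\mathbb EY_J\le(v\circ\sigma)^\top(\ell+Mg_v)+5\eta w.\tag{4}$$
Minimizing over $\sigma$ and applying Lemma 2 proves the first inequality. Lemma 3 gives $\|g_v\|_\infty\le8H\Lambda\tau$, which proves the second.

*Step 4: the cost.* The minimization defining $p_i$ separates over states. By Lemma 3, one iterate at one state therefore needs $\operatorname{poly}(\Lambda\Gamma)$ queries and evaluations of earlier iterates. Evaluate these recursively, caching the values and using independent randomness for each new one.

The recursion has depth $JR$, so its cost is of the form (1). It returns $\pi_J(\cdot|x)$ with the same law as in the global computation. Sampling from this vector gives an action with law $\pi_v(\cdot|x)$.

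A fresh run, followed by Lemma 3, also estimates each $(Mg_k)(x,a)$. Averaging polynomially many independent runs estimates all $A$ values $(Mg_v)(x,a)$, and hence $b_v(x)$, to the required precision. $\square$

*Proof of Theorem 1.* Start from any $\theta_1\in\Theta$. In round $t$, set $v_t=[\Psi\theta_t]_+$ and define the convex function
$$c_t(\theta)=b_{v_t}^\top\Psi\theta+(U+1)\|[\Psi\theta]_-\|_1 .$$
The mass of $v_t$ is $1+\|[\Psi\theta_t]_-\|_1\ge1$. Since losses are nonnegative, Lemma 5 gives
$$\lambda_{\pi_{v_t}}\le c_t(\theta_t)+6\eta.\tag{5}$$
For any policy $\pi$, stationarity gives $v_\pi^\top b_{v_t}\le(v_\pi\circ\pi)^\top(\ell+Mg_{v_t})=\lambda_\pi$. Consequently,
$$c_t(\theta)\le\lambda_\pi+3U\|\Psi\theta-v_\pi\|_1.\tag{6}$$

Draw $x\sim q$, compute the estimate $\widehat b$ of $b_{v_t}(x)$, and clip it to $[-U,U]$. Obtain $\theta_{t+1}$ by a projected subgradient step of size $2S/(3UC\sqrt T)$, using the vector
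$$\frac{\Psi_{x,:}}{q(x)}\Big(\widehat b-(U+1)\,\mathbb I\{\Psi_{x,:}\theta_t<0\}\Big).$$
Its norm is at most $3UC$, and its mean is within $\eta/(2S)$ of a subgradient of $c_t$ at $\theta_t$.

Online gradient descent has regret at most $\sqrt T$ times the product of the diameter and the gradient bound (Zinkevich, 2003). With $T=\lceil(6SUC/\eta)^2\rceil$, we get
$$\frac1T\sum_{t=1}^T\mathbb E\big[c_t(\theta_t)-c_t(\theta)\big]\le\frac{6SUC}{\sqrt T}+\eta\le2\eta .$$
Output $\theta_t$ for a uniformly random $t$, and act by $\pi_{v_t}$. The loss bound follows from (5), (6) and $8\eta=\epsilon$. The factor $T$ is absorbed in (1). $\square$

**Remark (realizing a distribution).** Suppose that $v=v_\sigma$ for an unknown policy $\sigma$, and run Figure 1 with $\ell=0$. Then (4) gives $H\varphi(\pi_v)\le5\eta$. Applying Lemma 2 to indicator losses shows that the stationary state distribution of $\pi_v$ is within $\epsilon$ of $v$ in total variation.

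## 4 Hiding the Actions

We now construct MDPs in which the optimal state distribution is uniform but the optimal actions are hard to find. Let $\tau$ be a large integer, and let $K=\lfloor\tau/20\rfloor$.

There are $n$ states at each *level* $j\in\mathbb Z_{4K}$. The loss is $0$ at levels $1,\dots,K$ and $1$ elsewhere. State names are assigned by a uniformly random bijection.

At each state, an independent uniform bijection gives the actions *colors* $1,\dots,A$. Put $s(1)=1$, $s(2)=-1$, and $s(c)=0$ for $c>2$. A *step* with color $c$ leads from level $j$ to level $j+s(c)$. The exception is at levels $1,\dots,K+1$, where every step leads to $j+1$.

Let $D$ be a multiple of $4K\tau$. Each level and color has $D$ slots:

- $(1-1/\tau)D$ slots point to the level reached by a step.
- The remaining $D/\tau$ slots are *jumps*, divided equally among all levels.

Each slot joins its two levels by an independent uniformly random bijection. Thus every state-action pair has $D$ outgoing edges. With probability $1-1/\tau$, a transition follows a uniformly chosen edge. Otherwise it restarts at a uniform state. The restarts ensure Assumption A1.

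Let $\pi_*$ always choose color 1. Every state has $D$ incoming edges of this color, so $v_{\pi_*}$ is uniform and $\lambda_{\pi_*}=3/4$.

This policy is optimal. Jumps and restarts occur at action-independent times and land at a uniform level. Between them, the zero-loss levels can only be traversed upward. Moving up at every step therefore maximizes the number of zero losses over every initial segment.

We take $d=1$ and $\Psi=q=v_{\pi_*}$, so that $S=C=1$.

### 4.1 Analysis

Consider an experiment with a bounded number of queries, and expose the random bijections only as needed. Let $n\to\infty$ and then $D\to\infty$. With probability tending to one, no edge is drawn twice, every draw produces a new state, and the states encountered have no edges between them other than those drawn. Entries of $P$ then reveal only which draws were restarts, and we give this information to the planner.

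Up to arbitrarily small total variation error, the experiment therefore grows a forest. A restart, a draw from $q$, or a previously unseen name creates a root at a uniform level. Any other forward or backward draw attaches a new child to the queried state.

Call the levels $0,\dots,K+2$ *exposed*. At every other level, the loss is $1$ and $q'=1/X$, and draws behave in the same way:

- A draw is a restart with probability $1/\tau$. Otherwise, it is a jump with probability $1/\tau$ and a step with the remaining probability.
- A forward step adds $s(c)$, where $c$ is the color of the queried action.
- A backward step returns a uniform action of the child and subtracts $s(c)$, where $c$ is that action's color.

Let $I=\{2K+2,\dots,3K\}$. This interval contains at least a fifth of the levels, and is at distance $K$ from the exposed ones. Call a state in the forest *dark* if its level is in $I$, or if it is attached to a dark parent by a step. A *breach* occurs when a dark state has an exposed level.

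**Lemma 6.** *If $A\le\tau$ and the forest has at most $N$ states, then*
$$\Pr(\text{breach})\le2N^2\exp\Big(-(K-1)\sqrt{A/(80\tau)}\Big).$$

*Proof.* Modify the process so that dark states always follow the rules for unexposed levels. The two processes agree until the first breach, so the probability of a breach is unchanged.

A child of a dark state is dark if its edge is a step or a jump into $I$. Otherwise its level is uniform outside $I$. These probabilities do not depend on the parent's level or coloring, and all dark states answer queries in the same way.

We can therefore generate the whole interaction, including the set of dark states, before deciding two things:

1. which edges between dark states are jumps;
2. the levels and colorings of dark states with dark parents.

Given the interaction, each such edge is independently a jump with probability at least $1/(5\tau)$. The postponed colorings are uniform, and are independent of each other and of the edge types.

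A breach requires a chain $x_0,\dots,x_k$ of dark states, each the parent of the next, whose edges are all steps and whose total displacement has magnitude at least $K$. Fix one of the at most $N^2$ candidate chains. Its edges are all steps with probability at most $e^{-k/(5\tau)}$.

Assign each edge to the state whose action it uses, and let $\xi_i$ be the displacement assigned to $x_i$. We have $|\xi_0|\le1$. For $i\ge1$, the variable $\xi_i$ depends only on the colors of at most two fixed actions at $x_i$. Hence $\xi_1,\dots,\xi_k$ are independent, bounded by $2$, and each nonzero with probability at most $4/A$. Exchanging colors 1 and 2 shows that they are symmetric.

For $t=\sqrt{A/(80\tau)}\le1/2$, it follows that
$$\mathbb Ee^{\pm t\xi_i}\le1+\frac4A(\cosh2t-1)\le e^{16t^2/A}=e^{1/(5\tau)}.$$
The fixed chain thus causes a breach with probability at most
$$e^{-k/(5\tau)}\cdot2e^{-t(K-1)}e^{k/(5\tau)}=2e^{-t(K-1)}.$$
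A union bound completes the proof. $\square$

**Theorem 7.** *Let $\tau$ be a sufficiently large integer, and let $2\le A\le\tau$. Consider a planner that either*

*(i) has cost at most $\exp(\sqrt{A\tau}/500)$, or*

*(ii) makes no backward queries and has cost at most $A^{\tau/30}$.*

*Then there is an MDP satisfying Assumption A1 on which*
$$\mathbb E\,\lambda_{\widehat\pi}\ge\lambda_{\pi_*}+\tfrac18 .$$
*Its loss depends only on the state. Its single feature is the uniform distribution, which is the stationary state distribution of a deterministic optimal policy $\pi_*$.*

*Proof.* Let $Q$ be the cost. Run the preprocessing stage, and then run $\widehat\pi$ from a uniform state until the first restart. The run has geometric length with mean $\tau$. If $N_0$ counts its zero losses, the renewal identity gives
$$1-\mathbb E\lambda_{\widehat\pi}=\frac{\mathbb EN_0}\tau .$$
Truncating the run at $\tau^2$ decisions changes $\mathbb EN_0$ by $o(1)$. The experiment then meets at most $N=2(\tau^2+1)(Q+1)$ states. Choose $D$ and $n$ so that the forest approximation has error at most $\tau^{-2}$.

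(i) For large $\tau$, Lemma 6 bounds the probability of a breach by $2N^2e^{-\sqrt{A\tau}/200}\le\tau^{-2}$.

Split the run at its jumps. The expected number of pieces is at most two. A piece with more than $K$ zero losses must climb through $I$ and go on to level $0$, which is a breach. Therefore
$$\mathbb EN_0\le2K+O(1)\le\tau/8.$$
So $\mathbb E\lambda_{\widehat\pi}\ge7/8$ on average over the construction, and hence for some fixed MDP.

(ii) Change the construction so that, outside levels $1,\dots,K+1$, every color other than 1 steps to level $K+2$. The policy $\pi_*$ remains optimal, with uniform state distribution.

Define darkness using $I=\{K+1,\dots,3K\}$, and call it a breach if a dark state has zero loss. Modify the process so that dark states always report loss 1. Since all draws are forward, the colorings of dark states are then independent and uniform, given the interaction and the set of dark states.

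At the first breach, the $K$ nearest ancestors are dark and were each left by color 1. A breach therefore has probability at most $NA^{-K}\le\tau^{-2}$. A piece of the run with more than $K$ zero losses again causes a breach, so the calculation in (i) applies. $\square$

Because the loss depends only on the state, these lower bounds also apply to realizing a prescribed state distribution.

## 5 Conclusions

The action coordinates of the dual ALP cannot be removed at polynomial cost. State features nevertheless reduce the exponent of planning from $\tau$ to $\sqrt{A\tau}$, up to logarithms, and they do so only when transitions can be queried backward.

Our bounds match at constant accuracy. We have not determined the optimal dependence on $\epsilon$ or the best coefficient of the approximation error. Our hard instances also have large degrees, and the complexity for bounded-degree transitions with restarts remains open.

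## References

- Y. Abbasi-Yadkori, P. L. Bartlett and A. Malek. Linear programming for large-scale Markov decision problems. *ICML*, 2014.
- Y. Abbasi-Yadkori, P. L. Bartlett, X. Chen and A. Malek. Large-scale Markov decision problems via the linear programming dual. arXiv:1901.01992, 2019.
- A. Andoni, R. Krauthgamer and Y. Pogrow. On solving linear systems in sublinear time. *ITCS*, 2019.
- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- J. A. Bagnell, S. Kakade, A. Y. Ng and J. Schneider. Policy search by dynamic programming. *NIPS*, 2003.
- S. Behnezhad, M. Roghani and A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. *FOCS*, 2023.
- S. I. Daitch and D. A. Spielman. Faster approximate lossy generalized flow via interior point algorithms. *STOC*, 2008.
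- A. Huang, J. Chen and N. Jiang. Reinforcement learning in low-rank MDPs with density features. arXiv:2302.02252, 2023.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- Y. T. Lee, S. Rao and N. Srivastava. A new approach to computing maximum flows using electrical flows. *STOC*, 2013.
- G. Li. The sample complexity of policy learning with mu-resets. arXiv:2608.07772, 2026.
- M. Parnas and D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoretical Computer Science*, 2007.
- M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.
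- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
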